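\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\si}{\sigma}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\caF}{\mathcal F}
\newcommand{\caH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\gcb}[1]{\mathrm{GCB}(#1)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

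\begin{document}

\title{A necessary and sufficient condition for the transfer of\\
Gaussian concentration by finite-range\\ probabilistic cellular automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a probabilistic cellular automaton (PCA) on $\{-1,+1\}^{\Zd}$ transfers the Gaussian concentration bound (GCB) from every initial measure to the associated space-time measure. Chazottes, Redig and Ugalde proved this transfer under a one-step high-noise condition. We show that the transfer always forces some power of the transition operator to contract Hamming--Lipschitz constants, and that for finite range and positive rates this condition is also sufficient, in every dimension. For finite range without positivity, a pathwise form of the condition is necessary and sufficient. For finite-range PCA which are attractive, or one-dimensional with positive rates, the transfer is equivalent to exponential ergodicity. Finally, in every dimension, the stationary measure of an exponentially ergodic finite-range PCA with positive rates satisfies the bounded-differences inequality with equal weights, a weaker form of GCB.
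\end{abstract}

\section{Introduction}

A function of many independent variables has sub-Gaussian fluctuations, on a scale given by the $\ell^2$ norm of its oscillations in the individual variables. This is McDiarmid's inequality \cite{blm}. A random field obeying the same estimate, up to a constant, is said to satisfy a Gaussian concentration bound (GCB). The bound applies to all local observables and in every finite volume, which makes it especially useful for measures that have no explicit description. For Gibbs measures it holds under Dobrushin's condition \cite{kuelske}, and it excludes the coexistence of translation-invariant phases \cite{moles}.

Probabilistic cellular automata (PCA) are a natural source of measures without explicit description. They are Markov chains of spin configurations in which all spins are redrawn simultaneously and independently, with probabilities depending on the previous configuration \cite{lms}. Chazottes, Redig and Ugalde \cite{cru} attach to a PCA a coefficient $\kappa$, computed from its one-step transition probabilities. When $\kappa<1$, they prove that GCB is conserved with a constant bounded in time, and that the whole space-time measure satisfies GCB whenever the initial measure does \cite[Theorems 3.1 and 3.2]{cru}. We call the latter property the \emph{transfer of GCB}. The condition $\kappa<1$ requires high noise, and what happens beyond it is left open in \cite{cru}.

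We address the following three questions.
\begin{enumerate}
\item \emph{Which PCA transfer GCB?} For finite range and positive rates, they are exactly those for which some power of the transition operator strictly contracts Lipschitz constants for the Hamming distance. This condition is necessary for every PCA. If only finite range is assumed, a pathwise form of it is necessary and sufficient. These statements form our main result, Theorem \ref{main}, which contains \cite[Theorem 3.2]{cru} with the same constant.
\item \emph{How far does this reach beyond high noise?} For finite-range PCA which are attractive, or one-dimensional with positive rates, the transfer holds exactly in the exponentially ergodic regime. It also holds for every finite-range PCA with positive rates and a stationary i.i.d.\ measure, however weak the noise (Corollary \ref{classes}).
\item \emph{What does fast ergodicity give by itself?} For finite range and positive rates, a sufficiently high polynomial rate of convergence implies that the stationary measure satisfies McDiarmid's inequality with equal weights (Theorem \ref{hamming}). This is weaker than GCB, but no contraction or monotonicity is assumed.
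\end{enumerate}

The closest work after \cite{cru} is that of Chazottes, Gallo and Takahashi \cite{cgt}. They prove GCB for finitary codings of i.i.d.\ fields under moment conditions on the coding volume, and apply this to stationary measures of PCA obtained by coupling from the past. This already goes beyond $\kappa<1$ for stationary fields. Our main theorem treats arbitrary initial measures, assumes no coding, and identifies the exact range of validity of the transfer; see Remark \ref{cftp} for a comparison. It is in the spirit of the theorem of Dedecker and Gou\"ezel \cite{dg}, who characterize sub-Gaussian concentration of an irreducible aperiodic Markov chain by geometric ergodicity. In their setting the whole state at a given time is one variable, whereas here every spin is a variable.

Several ingredients have a history. Deriving concentration from couplings of the future is a standard method \cite{marton,dgw,cckr}, and constructive finite-size conditions for PCA go back to Maes and Shlosman \cite{ms}. We pass from a square-summability bound to exponential decay by an averaging argument modeled on Datko's theorem for semigroups \cite{datko}. Our comparison of a sum over a box with its boundary is analogous to arguments for uniqueness of the infinite cluster in percolation \cite{akn,bk}. Two of the three cases of Corollary \ref{classes} use results of B\'erard \cite{berard} and of Marcovici and Taati \cite{mt}. The main new steps are the construction of initial measures which detect any failure of contraction (Proposition \ref{necessity}), and the passage from contraction at a single time to a coupling of whole paths (Proposition \ref{localization}).

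\medskip
\noindent{\em Organization of the paper}. Section \ref{setting} fixes the notation and introduces the two contraction properties. Section \ref{evolution} treats the time evolution of GCB and proves the main theorem. Section \ref{ergodicity} relates GCB to ergodicity and ends with three examples.

\section{Setting and basic notions}\label{setting}

\subsection{Configurations and functions}

We mostly keep the notation of \cite{cru}. Let $\N=\{0,1,2,\ldots\}$, $\Omega_S=\{-1,+1\}^{\Zd}$ and $\Omega_{ST}=\{-1,+1\}^{\Zd\times\N}$. For $\si\in\Omega_{ST}$, the layer at time $t$ is $\si_t\in\Omega_S$, and its restriction to $\La$ is $\si_{\La,t}$. We write $\La\Subset\Zd$ for finite subsets and put $C_n=[-n,n]^d\cap\Zd$. Spatial shifts act on both spaces by $(\tau_x\si)_y=\si_{x+y}$. The spins in a set $T$ of sites generate the $\si$-algebra $\caF_T$, and $f\in\caF_T$ means that $f$ is $\caF_T$-measurable. Such a function is \emph{local} if $T$ can be taken finite.

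Let $\si^{(z)}$ be the configuration $\si$ flipped at the site $z$. On either space we set
\[
\nabla_z f(\si)=f(\si^{(z)})-f(\si),\qquad \delta_zf=\sup_\si\nabla_zf(\si),\qquad \delta f=(\delta_zf)_z .
\]
For continuous $f$ we have $|f(\si)-f(\si')|\le\sum_z\delta_zf\,\one\{\si_z\ne\si'_z\}$, so $\|\delta f\|_\infty$ is the Lipschitz constant of $f$ for the Hamming distance. For $F$ defined on $\Omega_{ST}$ we write $\delta^tF=(\delta_{(x,t)}F)_{x\in\Zd}$.

All test functions are continuous, and those on $\Omega_{ST}$ depend on finitely many layers. Freezing the spins outside a large finite set approximates such a function uniformly without increasing its oscillations. Hence bounds in terms of oscillations extend from local to continuous functions, and we use this without further comment.

Total variation distances are denoted by $\|\mu-\nu\|_T=\sup_{E\in\caF_T}|\mu(E)-\nu(E)|$. We omit $T$ when it is the set of all sites.

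\subsection{Relative entropy and mutual information}

For probability measures on a finite set, let $\caH(p|q)=\sum p\log(p/q)$. Pinsker's inequality states that $2\|p-q\|^2\le\caH(p|q)$. The mutual information between a random variable $\xi$ and a finite-valued random variable $Z$ is
\[
I(\xi;Z)=\E\,\caH\big(\Law(Z|\xi)\,\big|\,\Law(Z)\big).
\]
It does not increase when $\xi$ is replaced by a function of $\xi$. We need three standard consequences of the chain rule \cite{ct}.
\begin{enumerate}[label=(I\arabic*)]
\item If the $\xi_j$ are independent, then $\sum_jI(\xi_j;Z)\le I((\xi_j)_j;Z)$.
\item If the $Z_j$ are independent given $\xi$, then $I(\xi;(Z_j)_j)\le\sum_jI(\xi;Z_j)$.
\item Adjoining $k$ spins to $Z$ increases $I(\xi;Z)$ by at most $k\log2$.
\end{enumerate}

\subsection{Gaussian concentration bound (GCB)}

\begin{definition}
A probability measure $\mu$ on $\Omega_S$ or $\Omega_{ST}$ satisfies $\gcb{C}$ if
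\[
\log\int\e^{f-\int f\dd\mu}\dd\mu\le\frac C2\,\|\delta f\|_2^2
\]
for all local $f$. It satisfies GCB if this holds for some $C<\infty$.
\end{definition}

\begin{remark}\label{basic}
Product measures satisfy $\gcb{1/4}$ \cite[Theorem 6.2]{blm}. If measures on disjoint sets of sites each satisfy $\gcb{C}$, then so does their product, as one sees by integrating one factor at a time. Applying $\gcb{C}$ to $\lambda f$ with $\lambda\to0$ gives $\Var_\mu(f)\le C\|\delta f\|_2^2$.
\end{remark}

\subsection{Probabilistic cellular automata (PCA)}

A PCA is a Markov kernel $P$ on $\Omega_S$ such that $P(\eta,\cdot)$ is a product measure, under which the spin at $x$ equals $+1$ with probability $p_x(\eta)=p_0(\tau_x\eta)$. We assume throughout that $p_0$ is continuous. This covers the PCA of \cite{lms,cru}, which in the convention of \cite{lms} are given by
\begin{equation}\label{param}
p_0(\eta)=\frac12\Big(1+\sum_{A\Subset\Zd}r_A\prod_{y\in A}\eta_y\Big),\qquad\sum_A|r_A|<\infty .
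\end{equation}
The PCA has \emph{finite range} if $p_0\in\caF_{C_R}$ for some $R\ge1$. It has \emph{positive rates} if $\eps\le p_0\le1-\eps$ for some $\eps>0$, and it is \emph{attractive} if $p_0$ is non-decreasing. The letters $R$ and $\eps$ always have this meaning. The letters $K$ and $c$ denote positive constants which depend only on the PCA and may change from line to line.

We write $\PP_\mu$ for the space-time measure with initial law $\mu$, and $\PP_\eta$, $\E_\eta$ when the initial configuration is $\eta$. The \emph{basic coupling} realizes all $\PP_\eta$ with i.i.d.\ variables $U_{x,t}$, uniform on $[0,1]$: we put $X_0^\eta=\eta$, and $X^\eta_{x,t}=+1$ if and only if $U_{x,t}\le p_x(X^\eta_{t-1})$. For finite range, if $\eta=\eta'$ outside $D$, then $X^\eta_t=X^{\eta'}_t$ outside $D+C_{Rt}$.

For $F$ on $\Omega_{ST}$, let $\Pi F(\eta)=\E_\eta F$, which is continuous in $\eta$. Let $\Pi_kF$ be the conditional expectation of $F$ given $\si_0,\ldots,\si_k$. By the Markov property,
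\begin{equation}\label{markov}
\Pi_kF(\si_0,\ldots,\si_k)=\Pi\big[F(\si_0,\ldots,\si_{k-1},\,\cdot\,)\big](\si_k).
\end{equation}
Thus $\Pi\,\Pi_kF=\Pi F$, and $\delta^j\Pi_kF\le\delta^jF$ for $j<k$. Moreover, any bound on $\delta\Pi F$ in terms of $(\delta^tF)_{t\ge0}$, valid for all $F$, gives the same bound on $\delta^k\Pi_kF$ in terms of $(\delta^{k+t}F)_{t\ge0}$.

The speed of ergodicity is measured by
\[
\alpha_n=\sup_{\eta,\eta'}\ \sup_{\emptyset\ne\La\Subset\Zd}\frac{\|P^n(\eta,\cdot)-P^n(\eta',\cdot)\|_\La}{|\La|}.
\]
If $\alpha_n\to0$, there is a unique stationary measure $\nu$. It is translation invariant, and $\|\mu P^n-\nu\|_\La\le\alpha_n|\La|$ for all $\mu$. The PCA is \emph{exponentially ergodic} if $\alpha_n\le K\e^{-cn}$.

\subsection{Contraction properties}

Put
\[
\gamma_n=\sup\big\{\|\delta(P^nf)\|_\infty:\ f\text{ local},\ \|\delta f\|_\infty\le1\big\}.
\]
This is the norm of $P^n$ for the Lipschitz seminorm, so $\gamma_{n+m}\le\gamma_n\gamma_m$ when both factors are finite.

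\begin{definition}\label{contr}
\leavevmode
\begin{enumerate}
\item The PCA is \emph{eventually contractive} if $\gamma_n<1$ for some $n\ge1$.
\item The PCA is \emph{pathwise contractive} if there are $N\ge1$ and non-negative $\varphi_1,\ldots,\varphi_N\in\ell^1(\Zd)$ with $\|\varphi_N\|_1<1$ such that, for all $\eta$ and $x$, some coupling $(\si,\si')$ of $\PP_\eta$ and $\PP_{\eta^{(x)}}$ satisfies
\[
\Pr(\si_{y,j}\ne\si'_{y,j})\le\varphi_j(x-y),\qquad y\in\Zd,\ 1\le j\le N .
\]
\end{enumerate}
\end{definition}

The first property involves only the law at one time. The second also controls the intermediate times, and it implies the first because $\gamma_N\le\|\varphi_N\|_1$. The coupling is not required to be Markovian.

\begin{remark}\label{kappa}
For a PCA of the form \eqref{param}, let $\psi(x)=\sum_{A\ni x}|r_A|$. The coefficient of \cite{cru} is $\kappa=\|\psi\|_1^2$. Since $|p_y(\eta)-p_y(\eta^{(x)})|\le\psi(x-y)$, the basic coupling shows that $\kappa<1$ implies pathwise contraction, with $N=1$ and $\varphi_1=\psi$.
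\end{remark}

\begin{lemma}\label{cone}
Assume finite range. For $\La\Subset\Zd$ and $f\in\caF_\La$,
\begin{equation}\label{grad}
|\nabla_xP^nf(\eta)|\le\|P^n(\eta,\cdot)-P^n(\eta^{(x)},\cdot)\|_\La\sum_{y\in x+C_{Rn}}\delta_yf .
\end{equation}
If the PCA is also eventually contractive, then $\gamma_n\le K\e^{-cn}$, the PCA is exponentially ergodic, and its stationary measure $\nu$ satisfies
\begin{equation}\label{return}
\|\mu P^n-\nu\|\le K|D|\e^{-cn}\quad\text{whenever $D\Subset\Zd$ and $\mu=\nu$ on $\caF_{D^c}$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $f_0$ be the minimum of $f$ over the spins in $x+C_{Rn}$. The basic coupling gives $\nabla_xP^nf_0=0$. The function $f-f_0$ belongs to $\caF_\La$ and takes values between $0$ and $\sum_{y\in x+C_{Rn}}\delta_yf$. This proves \eqref{grad}.

In particular $\gamma_n\le|C_{Rn}|$, so eventual contraction and submultiplicativity give $\gamma_n\le K\e^{-cn}$. Testing with indicator functions, and flipping one spin at a time, we get
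\begin{equation}\label{tv}
\|P^n(\eta,\cdot)-P^n(\eta',\cdot)\|\le\gamma_n|D|\quad\text{if $\eta=\eta'$ outside $D$.}
\end{equation}
The restriction of $P^n(\eta,\cdot)$ to $\La$ depends only on the spins of $\eta$ in $\La+C_{Rn}$, hence $\alpha_n\le|C_{Rn}|\gamma_n$. To obtain \eqref{return}, couple $\mu$ and $\nu$ so that the two configurations agree outside $D$, and apply \eqref{tv}.
\end{proof}

\section{GCB and time evolution under a PCA}\label{evolution}

\subsection{Propagation of GCB}

For the laws at a single time, the argument of \cite[Theorem 3.1]{cru} extends directly to eventually contractive PCA of finite range.

\begin{proposition}\label{propagation}
Consider an eventually contractive PCA of finite range, and put $\kappa_n=|C_{Rn}|^2\gamma_n^2$, which decays exponentially. If $\mu$ satisfies $\gcb{C}$, then $\mu P^n$ satisfies $\gcb{C\kappa_n+\frac14\sum_{k=0}^{n-1}\kappa_k}$. The stationary measure satisfies $\gcb{\frac14\sum_{k\ge0}\kappa_k}$.
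\end{proposition}

\begin{proof}
By \eqref{grad}, \eqref{tv} and Young's inequality, $\|\delta P^kf\|_2^2\le\kappa_k\|\delta f\|_2^2$. Since $P(\eta,\cdot)$ is a product measure, $P(\e^g)\le\exp(Pg+\frac18\|\delta g\|_2^2)$. Apply this to $g=f,Pf,\ldots,P^{n-1}f$, and then apply $\gcb{C}$ to $P^nf$. The last assertion follows by letting $n\to\infty$.
\end{proof}

\subsection{GCB of the space-time measure}

The space-time measure is more delicate, because a coupling which succeeds at time $n$ may create many disagreements at earlier times. Example 3 in Section \ref{examples} shows that this can destroy GCB. Our main result is the following.

\begin{theorem}[Characterization of the transfer of GCB]\label{main}
Let $d\ge1$, and consider the following properties of a PCA on $\Omega_S$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item It is pathwise contractive.
\item There is $B<\infty$ such that, for all $C$ and all $\mu$ satisfying $\gcb{C}$, the measure $\PP_\mu$ satisfies $\gcb{B^2(C\vee\frac14)}$.
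\item For every $\mu$ satisfying GCB, the measure $\PP_\mu$ satisfies GCB.
\item It is eventually contractive.
\end{enumerate}
Then we have the following.
\begin{enumerate}
\item For every PCA, \textup{(a)} $\Rightarrow$ \textup{(b)} $\Rightarrow$ \textup{(c)} $\Rightarrow$ \textup{(d)}. Under \textup{(a)} one can take
\[
B=1+\frac{\|\varphi_1\|_1+\cdots+\|\varphi_N\|_1}{1-\|\varphi_N\|_1}.
\]
\item For finite range, \textup{(a)}, \textup{(b)} and \textup{(c)} are equivalent.
\item For finite range and positive rates, all four properties are equivalent.
\end{enumerate}
\end{theorem}

We prove (a) $\Rightarrow$ (b) here; (b) $\Rightarrow$ (c) is trivial. The other implications are proved in Sections \ref{secnec}--\ref{secpos}.

\begin{proof}[Proof of \textup{(a)} $\Rightarrow$ \textup{(b)}]
Define $\Psi_0=\one_{\{0\}}$, $\Psi_j=\varphi_j$ for $1\le j<N$, and $\Psi_{N+t}=\varphi_N*\Psi_t$ for $t\ge0$. Then $\sum_t\|\Psi_t\|_1=B$. We claim that, pointwise on $\Zd$,
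\begin{equation}\label{kernel}
\delta\Pi F\le\sum_{t\ge0}\Psi_t*\delta^tF .
\end{equation}
If $F$ depends only on the layers up to $N$, this follows from the coupling in Definition \ref{contr}. Suppose that it holds for the layers up to $kN$, and let $F$ depend on the layers up to $(k+1)N$. By \eqref{markov}, $\delta^N\Pi_NF\le\sum_t\Psi_t*\delta^{N+t}F$. The first case, applied to $\Pi_NF$, gives
\[
\delta\Pi F\le\sum_{j<N}\Psi_j*\delta^jF+\varphi_N*\sum_{t\ge0}\Psi_t*\delta^{N+t}F .
\]
This proves \eqref{kernel} by induction.

Let $F$ be local and put $v_k=\|\delta^k\Pi_kF\|_2$. By \eqref{markov}, \eqref{kernel} and Young's inequality on $\Zd$, we have $v_k\le\sum_t\|\Psi_t\|_1\|\delta^{k+t}F\|_2$. Young's inequality in the time variable then gives $\sum_kv_k^2\le B^2\|\delta F\|_2^2$. For $k\ge1$, the conditional law of $\si_k$ given the earlier layers is a product measure, so
\[
\Pi_{k-1}\big(\e^{\Pi_kF}\big)\le\exp\big(\Pi_{k-1}F+v_k^2/8\big).
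\]
We integrate the layers from the last to the first, and use $\gcb{C}$ for $\si_0$. The result is
\[
\log\int\e^{F-\int F\dd\PP_\mu}\dd\PP_\mu\le\frac C2v_0^2+\frac18\sum_{k\ge1}v_k^2\le\frac12\Big(C\vee\frac14\Big)B^2\|\delta F\|_2^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{cftp}
If $\kappa<1$, Remark \ref{kappa} gives $B=(1-\sqrt\kappa)^{-1}$, and we recover the constant of \cite[Theorem 3.2]{cru}. Next, assume finite range and let $q_n$ be the probability that $X^\eta_{0,n}$ is not constant in $\eta$. Taking $\varphi_j=q_j\one_{C_{Rj}}$, we see that (a) holds if $\liminf n^dq_n=0$. This includes the case where the coalescence time of coupling from the past has a finite $d$-th moment, which is the natural way to obtain the finite mean coding volume required in \cite[Section 4.3]{cgt}. Finally, for finite range, (a) implies GCB for the stationary space-time measure, by Proposition \ref{propagation} and (b).
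\end{remark}

\subsection{Necessity of contraction}\label{secnec}

In this subsection the PCA is arbitrary. For $F$ on $\Omega_{ST}$, put
\[
[F]=\Big(\sum_{t\ge0}\|\delta^tF\|_\infty^2\Big)^{1/2}.
\]

\begin{proposition}\label{necessity}
If property \textup{(c)} holds, there is $S<\infty$ such that, for all $F$,
\begin{equation}\label{lip}
\|\delta\Pi F\|_\infty\le S\,[F].
\end{equation}
\end{proposition}

GCB involves $\ell^2$ norms in space, whereas \eqref{lip} involves $\ell^\infty$ norms. To pass from one to the other, we place an influential spin flip, together with its surroundings, at a random position in a large box. Under the initial measure the flip then has very little effect on any test function. A space-time test function, however, can locate the flip at time zero and measure its consequences.

\begin{proof}
Assume that \eqref{lip} fails for every $S$. We construct a measure $\mu$ satisfying $\gcb{1}$ such that $\PP_\mu$ does not satisfy GCB.

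\smallskip
\emph{Step 1: two marked patterns.} Fix $k\ge1$. By translation invariance, there are a local $F$ with $[F]\le1$ and configurations $\eta^0,\eta^1$, differing only at the origin, such that $\Pi F(\eta^1)-\Pi F(\eta^0)>k$. By continuity, we can choose $r$ such that $F\in\caF_{C_r\times\N}$ and
\begin{equation}\label{gap}
\Pi F(\zeta^1)-\Pi F(\zeta^0)\ge k\quad\text{whenever $\zeta^i=\eta^i$ on $C_r$ for $i=0,1$.}
\end{equation}
Take a positive integer $M\ge2\|F\|_\infty$ and a set $G\subset\{(2^j,0,\ldots,0):j\ge1\}\setminus C_r$ with $|G|=2M+|C_r|+1$. The non-zero differences of points of $G$ are distinct, so $|G\cap(G+x)|\le1$ for $x\ne0$. Put
\[
A^i=G\cup\{y\in C_r:\eta^i_y=-1\},
\]
and let $\omega^{i,x}$ be the configuration whose set of minus spins is $A^i+x$. For $x\ne x'$ and all $i,i'$, the configurations $\omega^{i,x}$ and $\omega^{i',x'}$ differ in at least $|G|-1-|C_r|=2M$ sites of $G+x$.

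Choose $\ell$ with $G\cup C_r\subset C_\ell$, and put $v=|C_\ell|$. Then choose $L$ so large that $q=|C_L|$ and $Q=C_{L+\ell}$ satisfy
\[
q\ge2v^2\e^{8v^2},\qquad|Q|\le2q .
\]
Let $J$ be uniform on $C_L$, and let $\rho^i$ be the law of the restriction of $\omega^{i,J}$ to $Q$. Since $\omega^{0,x}$ and $\omega^{1,x}$ differ only at $x$, every $g\in\caF_Q$ satisfies
\begin{equation}\label{close}
\Big|\int g\dd\rho^1-\int g\dd\rho^0\Big|\le\frac1q\sum_{x\in C_L}\delta_xg\le\frac{\|\delta g\|_2}{\sqrt q}.
\end{equation}

\smallskip
\emph{Step 2: $\rho^i$ satisfies $\gcb{1/2}$.} Let $g\in\caF_Q$ and $Y=g(\omega^{i,J})-g(+)$, where $+$ is the all-plus configuration. Then $|Y|\le b_J$, where $b_x=\sum_{y\in A^i+x}\delta_yg$. Put $u=\|b\|_2$, so that $u\le v\|\delta g\|_2$ by Young's inequality. We have $|Y|\le u$ and $\E Y^2\le u^2/q$. If $u\ge8v^2$, then
\[
\log\E\e^{Y-\E Y}\le2u\le\frac{u^2}{4v^2}.
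\]
If $u\le8v^2$, then
\[
\log\E\e^{Y-\E Y}\le\E(\e^Y-1-Y)\le\frac{\e^uu^2}{2q}\le\frac{u^2}{4v^2}.
\]
In both cases the bound is at most $\frac14\|\delta g\|_2^2$.

\smallskip
\emph{Step 3: the initial measure.} Take $q$ disjoint translates of $Q$, and let $\lambda^i$ be the product of copies of $\rho^i$ on these boxes. It satisfies $\gcb{1/2}$ by Remark \ref{basic}. For a function $g$ of the spins in the boxes, put $\Delta=\int g\dd\lambda^1-\int g\dd\lambda^0$. Changing one factor at a time, and using \eqref{close} and the Cauchy--Schwarz inequality, we get $|\Delta|\le\|\delta g\|_2$. Hence the mixture $\mu_k=\frac12(\lambda^0+\lambda^1)$ satisfies
\[
\log\int\e^{g-\int g\dd\mu_k}\dd\mu_k\le\frac14\|\delta g\|_2^2+\log\cosh\frac\Delta2\le\frac38\|\delta g\|_2^2 .
\]
Carry out this construction for every $k\ge1$, in disjoint finite regions of $\Zd$. Let $\mu$ be the product of the $\mu_k$, with plus spins at all remaining sites. Then $\mu$ satisfies $\gcb{1}$.

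\smallskip
\emph{Step 4: the test function.} Fix $k$ again. For $x\in C_L$, let $\mathrm{dist}_x(\zeta)$ be the Hamming distance in $Q$ from $\zeta$ to $\{\omega^{0,x},\omega^{1,x}\}$, and put $\chi_x=(1-\mathrm{dist}_x/M)_+$. By Step 1, at most one of the $\chi_x$ is non-zero at any configuration, and $\chi_x(\omega^{i,x})=1$. Define
\[
\widehat F(\si)=\sum_{x\in C_L}\chi_x(\si_0)\,F(\tau_x\si).
\]
This function belongs to $\caF_{Q\times\N}$, and $\|\delta^t\widehat F\|_\infty\le\|\delta^tF\|_\infty$ for $t\ge1$. A flip at time zero changes at most two of the $\chi_x$, each by at most $1/M$. Therefore
\[
\|\delta^0\widehat F\|_\infty\le\|\delta^0F\|_\infty+2\|F\|_\infty/M\le\|\delta^0F\|_\infty+1 .
\]
It follows that $[\widehat F]\le2$ and $\|\delta\widehat F\|_2^2\le4|Q|\le8q$.

Let $Z$ be the sum of the translates of $\widehat F$ to the $q$ boxes carrying $\mu_k$. Then $\|\delta Z\|_2^2\le8q^2$. Let $i\in\{0,1\}$ be the fair coin which selects the component $\lambda^i$ of $\mu_k$. If $\si_0=\omega^{i,x}$ on $Q$, then $\widehat F(\si)=F(\tau_x\si)$ and $\tau_x\si_0=\eta^i$ on $C_r$. So \eqref{gap} gives $\E(Z\,|\,i=1)-\E(Z\,|\,i=0)\ge qk$, and
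\[
\Var_{\PP_\mu}(Z)\ge\frac{q^2k^2}4\ge\frac{k^2}{32}\,\|\delta Z\|_2^2 .
\]
Since $k$ is arbitrary, Remark \ref{basic} shows that $\PP_\mu$ does not satisfy GCB.
\end{proof}

The bound \eqref{lip} improves itself by averaging over time.

\begin{lemma}\label{average}
If \eqref{lip} holds, there are $n\ge1$ and $S'>0$ such that, for all $k\ge1$ and all $F$ depending only on the layers up to $kn$,
\begin{equation}\label{decay}
\|\delta\Pi F\|_\infty\le2^{-k}\|\delta^{kn}F\|_\infty+S'\sum_{t<kn}\|\delta^tF\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $S\ge1$. Take $n\ge4S^4$ and $S'=S+1$. Let $F$ depend on the layers up to $n$, and put $\overline F=\frac1n\sum_{j=1}^n\Pi_jF$, so that $\Pi\overline F=\Pi F$. By \eqref{markov} and \eqref{lip}, the quantity $\|\delta^t\Pi_jF\|_\infty$ vanishes for $t>j$, is at most $S[F]$ for $t=j$, and is at most $\|\delta^tF\|_\infty$ for $t<j$. Hence
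\[
\|\delta^t\overline F\|_\infty\le\frac{S[F]}n\,\one\{1\le t\le n\}+\|\delta^tF\|_\infty\,\one\{t<n\}.
\]
Applying \eqref{lip} to $\overline F$, we obtain
\[
\|\delta\Pi F\|_\infty\le\frac{S^2}{\sqrt n}\,[F]+S\sum_{t<n}\|\delta^tF\|_\infty .
\]
As $[F]\le\sum_{t\le n}\|\delta^tF\|_\infty$, this proves the case $k=1$.

Now let $F$ depend on the layers up to $(k+1)n$. By \eqref{markov} and the case $k=1$,
\[
\|\delta^{kn}\Pi_{kn}F\|_\infty\le\frac12\|\delta^{(k+1)n}F\|_\infty+S'\sum_{kn\le t<(k+1)n}\|\delta^tF\|_\infty .
\]
Inserting this in \eqref{decay} for $\Pi_{kn}F$ completes the induction.
\end{proof}

Taking $k=1$ and $F=f(\si_n)$ in \eqref{decay} gives $\gamma_n\le\frac12$. Thus (c) implies (d), and item 1 of Theorem \ref{main} is proved.

\subsection{Finite range: confining the disagreements}\label{secfin}

In this subsection the PCA has finite range. For $V\Subset\Zd$ and $s\ge1$, define
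\[
T(V,s)=\{(y,t):1\le t\le s,\text{ and }y\notin V\text{ or }t=s\},\qquad
\Phi_{V,s}(\eta,\eta')=\|\PP_\eta-\PP_{\eta'}\|_{T(V,s)} .
\]
So $\Phi_{V,s}$ measures how well two initial configurations can be distinguished from the final layer together with the path outside $V$. It is a pseudo-distance bounded by $1$, it is covariant under translations, and it does not increase when $V$ grows.

\begin{lemma}\label{phi}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\Gamma=\{(y,t):1\le t\le s,\ y\in C_{L+R(s-t+1)}\}$. If $\eta=\eta'$ outside $C_L$, then
\[
\Phi_{C_L,s}(\eta,\eta')=\|\PP_\eta-\PP_{\eta'}\|_{T(C_L,s)\cap\Gamma},
\]
and this number depends only on the restrictions of $\eta,\eta'$ to $C_{L+R(s+1)}$.
\item If $\eta=\eta'$ outside $D$ and $D+C_{Rt}\subset V$, then $\Phi_{V,t+s}(\eta,\eta')\le\E\,\Phi_{V,s}(X^\eta_t,X^{\eta'}_t)$.
\item If $\sup_\eta\Phi_{C_L,N}(\eta,\eta^{(0)})\le\beta<1/|C_{RN}|$ for some $N\ge1$ and $L\ge RN$, then the PCA is pathwise contractive.
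\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the basic coupling, the spins in $\Gamma$ are determined by the variables $U_z$, $z\in\Gamma$, and by the initial spins in $C_{L+R(s+1)}$. A site $(y,t)\notin\Gamma$ with $1\le t\le s$ has $y\notin C_{L+R}$, so its update uses no spin in $C_L$. The spins at these sites are therefore functions of the spins in $T(C_L,s)\cap\Gamma$, of the initial spins outside $C_L$, and of the independent variables $U_z$, $z\notin\Gamma$. They are generated by the same kernel for $\eta$ and $\eta'$, so adjoining them does not change the total variation distance.

(ii) Condition on the variables $U_{y,j}$ with $j\le t$. Up to time $t$ the two paths are then fixed and agree outside $V$. The claim follows from the Markov property and the convexity of the total variation distance.

(iii) Put $T_1=C_{RN}\times\{N\}$ and $T_0=T(C_L,N)\setminus T_1$. By the basic coupling, $\PP_\eta$ and $\PP_{\eta^{(0)}}$ agree on $\caF_{T_0}$. Draw the same spins on $T_0$ for both copies. Then draw the spins on $T_1$ from a maximal coupling of the two conditional laws. Since the marginals on $T_0$ coincide, the probability of a disagreement is $\|\PP_\eta-\PP_{\eta^{(0)}}\|_{T_0\cup T_1}\le\beta$. Finally, complete each copy according to its own conditional law. By translation invariance, Definition \ref{contr} holds with $\varphi_N=\beta\one_{C_{RN}}$ and $\varphi_j=\one_{C_L}$ for $j<N$.
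\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, item 2]
It remains to prove (c) $\Rightarrow$ (a). By Proposition \ref{necessity} and Lemma \ref{average}, we have \eqref{decay}. Choose $k$ so large that $N=kn$ and $\beta=2^{2-k}$ satisfy $\beta|C_{RN}|<1$. With $a=2^{-k}/(S'N)$, consider the weighted Hamming distance
\[
w(\si,\si')=\sum_y\one\{\si_{y,N}\ne\si'_{y,N}\}+a\sum_{t=1}^{N-1}\sum_y\one\{\si_{y,t}\ne\si'_{y,t}\}.
\]
Fix $\eta$. By \eqref{decay}, $|\E_\eta F-\E_{\eta^{(0)}}F|\le\beta/2$ for every local $F$ which is $1$-Lipschitz for $w$. Apply Kantorovich--Rubinstein duality to the marginals on $C_r\times\{1,\ldots,N\}$. It provides a coupling of $\PP_\eta$ and $\PP_{\eta^{(0)}}$ under which the contribution of these sites to $w$ has mean at most $\beta/2$. Any weak limit point as $r\to\infty$ is a coupling with $\E w\le\beta/2$.

Under this coupling the layers at time $N$ differ with probability at most $\beta/2$, and almost surely there are only finitely many disagreements up to time $N$. Hence $\Phi_{C_L,N}(\eta,\eta^{(0)})<\beta$ for $L$ large enough, depending on $\eta$. The sets $\{\eta:\Phi_{C_L,N}(\eta,\eta^{(0)})<\beta\}$ therefore cover $\Omega_S$. They increase with $L$, and they are open by Lemma \ref{phi}(i). By compactness, they equal $\Omega_S$ for all large $L$, and Lemma \ref{phi}(iii) applies.
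\end{proof}

\subsection{Positive rates: from one time to whole paths}\label{secpos}

In this subsection the PCA has finite range and positive rates. We write $I_\eta$ for mutual information under $\PP_\eta$.

\begin{lemma}\label{information}
For all $\eta$ and all finite $T\subset\Zd\times\{1,2,\ldots\}$,
\begin{equation}\label{bessel}
\sum_{x\in\Zd}\|\PP_\eta-\PP_{\eta^{(x)}}\|_T^2\le K\,I_\eta(\si_1;\si_T).
\end{equation}
Moreover, for $A\Subset\Zd$ and $s\ge2$,
\begin{equation}\label{small}
I_\eta(\si_1;\si_{A,s})\le K|A|^2\alpha_{s-1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $b=|C_R|$ and $\xi_x=\si_{x+C_R,1}$. On the layers at positive times, $\PP_{\eta^{(x)}}$ has a density $g_x(\xi_x)\le\eps^{-b}$ with respect to $\PP_\eta$. For $E\in\caF_T$,
\[
\PP_{\eta^{(x)}}(E)-\PP_\eta(E)=\E_\eta\big[g_x(\xi_x)\big(\PP_\eta(E|\xi_x)-\PP_\eta(E)\big)\big].
\]
The inequalities of Pinsker and Jensen give $\|\PP_\eta-\PP_{\eta^{(x)}}\|_T^2\le\frac12\eps^{-2b}I_\eta(\xi_x;\si_T)$. When $x$ runs through a coset of $(2R+1)\Zd$, the $\xi_x$ are independent under $\PP_\eta$. Applying (I1) to each of the $b$ cosets proves \eqref{bessel}.

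For \eqref{small}, let $p$ be the law of $\si_{A,s}$ given $\si_1$, and let $q$ be its unconditional law. Then $\|p-q\|\le\alpha_{s-1}|A|$. Both laws give mass at least $\eps^{|A|}$ to every configuration. Therefore
\[
\caH(p|q)\le\caH(p|q)+\caH(q|p)=\sum(p-q)\log\frac pq\le2\alpha_{s-1}|A|^2\log\frac1\eps .\qedhere
\]
\end{proof}

\begin{proposition}\label{localization}
Consider a PCA with finite range and positive rates. If it has a stationary measure $\nu$ satisfying \eqref{return}, then it is pathwise contractive.
\end{proposition}

The boundary of a large box carries too little information to reveal most single flips inside it. This handles flips in a $\nu$-typical configuration. The rest of the proof reduces an arbitrary configuration to this case, in two stages.

\begin{proof}
Given $\eta$, $\La$ and $n$, let $\mu$ be obtained from $\nu$ by overwriting the spins in $\La+C_{Rn}$ with those of $\eta$. Then $\mu P^n=P^n(\eta,\cdot)$ on $\caF_\La$, so \eqref{return} gives $\alpha_n\le K|C_{Rn}|\e^{-cn}$. Thus the PCA is exponentially ergodic and $\nu$ is translation invariant.

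Let $m$ be a large integer, and put
\[
L=\lceil\e^{\sqrt m}\rceil,\qquad t=\lceil(\log m)^2\rceil,\qquad N=2m+t,\qquad V=C_{3L}.
\]
All estimates below hold for $m$ large enough, with constants independent of $m$.

\smallskip
\emph{Step 1: one flip in equilibrium.} Take $s=m$ in Lemma \ref{phi}(i). The set $T(C_L,m)\cap\Gamma$ consists of $C_L\times\{m\}$ and of at most $m|C_{L+Rm}\setminus C_L|\le Km^2L^{d-1}$ other sites. By Lemma \ref{information} and (I3), for every $\eta$,
\[
\sum_{x\in C_L}\Phi_{C_L,m}(\eta,\eta^{(x)})^2\le K\big(L^{2d}\alpha_{m-1}+m^2L^{d-1}\big)\le Km^2L^{d-1}.
\]
For $x\in C_L$ we have $C_L\subset x+C_{2L}\subset V$. By the first inclusion, the bound remains true when each term is replaced by $\Phi_{x+C_{2L},m}(\eta,\eta^{(x)})^2$. The $\nu$-integral of this term does not depend on $x$, so it is at most $Km^2/L$. By the second inclusion,
\begin{equation}\label{oneflip}
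\int\Phi_{V,m}(\eta,\eta^{(x)})\,\nu(\mathrm d\eta)\le\frac{Km}{\sqrt L},\qquad x\in C_L .
\end{equation}

\smallskip
\emph{Step 2: a small block in equilibrium.} Let $D\subset C_L$ be a translate of $C_{Rt}$. Write $\zeta\sim\eta$ if $\zeta=\eta$ outside $D$, and put $\Theta_D(\eta)=\max_{\zeta\sim\eta}\Phi_{V,m}(\eta,\zeta)$. By the triangle inequality,
\[
\Theta_D(\eta)\le\sum_{\zeta\sim\eta}\sum_{x\in D}\Phi_{V,m}(\zeta,\zeta^{(x)}).
\]
The measure $\nu=\nu P$ is a mixture of product measures with marginals in $[\eps,1-\eps]$. Given $\caF_{D^c}$, each configuration on $D$ therefore has $\nu$-probability at least $\eps^{|D|}$. Using \eqref{oneflip} and $|D|\le K(\log m)^{2d}$, we obtain
\begin{equation}\label{smallblock}
\int\Theta_D\dd\nu\le|D|\,\eps^{-|D|}\,\frac{Km}{\sqrt L}\le\e^{-\sqrt m/4}.
\end{equation}

\smallskip
\emph{Step 3: a large block in equilibrium.} Let $(\zeta,\zeta')$ be any random pair such that $\zeta$ has law $\nu$ and $\zeta'=\zeta$ outside $C_{Rm}$. Enumerate $C_{Rm}=\{x_1,\ldots,x_M\}$. For $0\le j\le M$, let $\zeta^j$ equal $\zeta'$ at $x_1,\ldots,x_j$ and $\zeta$ elsewhere. Run the basic coupling from these configurations for $t$ steps, independently of $(\zeta,\zeta')$.

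The configurations $X_t^{\zeta^{j-1}}$ and $X_t^{\zeta^j}$ agree outside $D_j=x_j+C_{Rt}\subset C_L$. The law of $\zeta^j$ agrees with $\nu$ outside $C_{Rm}$. By \eqref{return}, the law of $X_t^{\zeta^j}$ is thus within $KM\e^{-ct}$ of $\nu$ in total variation. The triangle inequality, Lemma \ref{phi}(ii) and \eqref{smallblock} now give
\begin{equation}\label{largeblock}
\E\,\Phi_{V,t+m}(\zeta,\zeta')\le\sum_{j=1}^M\E\,\Theta_{D_j}\big(X_t^{\zeta^j}\big)\le M\e^{-\sqrt m/4}+KM^2\e^{-ct}.
\end{equation}

\smallskip
\emph{Step 4: one flip in an arbitrary configuration.} Fix $\eta$, and put $Y=X_m^\eta$ and $Y'=X_m^{\eta^{(0)}}$. These configurations agree outside $C_{Rm}$. Couple $(Y,Y')$ with a configuration $\zeta$ of law $\nu$ so that $\zeta=Y$ on $C_{4L}$, except with probability at most $|C_{4L}|\alpha_m$. Let $\zeta'$ equal $Y'$ on $C_{Rm}$ and $\zeta$ elsewhere.

Outside the exceptional event, the pairs $(Y,Y')$ and $(\zeta,\zeta')$ coincide on $C_{4L}\supset C_{3L+R(t+m+1)}$. By Lemma \ref{phi}(i), they then have the same value of $\Phi_{V,t+m}$. Lemma \ref{phi}(ii) and \eqref{largeblock} yield
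\[
\Phi_{V,N}(\eta,\eta^{(0)})\le\E\,\Phi_{V,t+m}(Y,Y')\le|C_{4L}|\alpha_m+M\e^{-\sqrt m/4}+KM^2\e^{-ct}.
\]
The right-hand side does not depend on $\eta$. Since $M=(2Rm+1)^d$, it tends to zero faster than any power of $m$. For large $m$ it is smaller than $1/|C_{RN}|$, and $3L\ge RN$. Lemma \ref{phi}(iii) concludes the proof.
\end{proof}

By Lemma \ref{cone}, property (d) implies \eqref{return}. So (d) implies (a) for finite range and positive rates. This proves item 3 and completes the proof of Theorem \ref{main}.

\section{GCB and ergodicity}\label{ergodicity}

By Theorem \ref{main} and Lemma \ref{cone}, a finite-range PCA which transfers GCB is exponentially ergodic. We first give classes in which nothing more is needed.

\begin{corollary}\label{classes}
Consider a PCA of finite range.
\begin{enumerate}
\item If it is attractive, then each of \textup{(a)--(d)} is equivalent to exponential ergodicity.
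\item The same holds if $d=1$ and the rates are positive.
\item If the rates are positive and some i.i.d.\ measure is stationary, then \textup{(a)--(d)} hold.
\end{enumerate}
\end{corollary}

\begin{proof}
In items 1 and 2 it suffices to deduce (a) from exponential ergodicity.

For item 1, the basic coupling is monotone. A disagreement at $(y,j)$ between two copies forces one between the copies started from all plus and all minus, and this has probability at most $\alpha_j$. So we can take $\varphi_j=\alpha_j\one_{C_{Rj}}$ and $N$ large.

For item 2, group the spins in blocks of length $R$ to obtain a nearest-neighbor PCA with a finite alphabet. For such a PCA, exponentially ergodic and with positive rates, \cite[Theorem 1]{berard} provides an integer $L$ and i.i.d.\ random maps realizing the kernel $P^L$, with two properties. Each output spin depends only on input spins within a fixed distance. In a composition of $n$ maps, a given output spin is constant as a function of the input, except with probability at most $K\e^{-cn}$. A single flip thus causes on average at most $Kn\e^{-cn}$ disagreements at time $nL$. Hence $\gamma_{nL}\to0$, and item 3 of Theorem \ref{main} applies.

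For item 3, let $\nu$ be the stationary i.i.d.\ measure. By \cite[Section 4.1]{mt}, $P$ consists of a PCA of range $R$ preserving $\nu$, followed by an independent resampling of each spin from the marginal of $\nu$ with probability $\eps$. The resampling contracts relative entropy with respect to $\nu$ by a factor $1-\eps$ in every finite volume \cite[Proposition 3.4]{mt}. So the marginals satisfy
\[
\caH\big((\mu P)_\La\,|\,\nu_\La\big)\le(1-\eps)\,\caH\big(\mu_{\La+C_R}\,|\,\nu_{\La+C_R}\big).
\]
If $\mu=\nu$ on $\caF_{D^c}$, then $\mu_\La\le\eps^{-|D|}\nu_\La$, hence $\caH(\mu_\La|\nu_\La)\le|D|\log(1/\eps)$ for every $\La$. Iteration and Pinsker's inequality give \eqref{return}, and Proposition \ref{localization} applies.
\end{proof}

For general PCA in dimension $d\ge2$, we do not know whether exponential ergodicity implies eventual contraction, even for finite range and positive rates. Nevertheless, Lemma \ref{information} yields concentration of the stationary measure, with $\|\delta f\|_2^2$ replaced by the larger quantity $|\La|\,\|\delta f\|_\infty^2$.

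\begin{theorem}\label{hamming}
Consider a PCA with finite range and positive rates such that
\begin{equation}\label{poly}
\sum_{n\ge1}n^{2d+1}\alpha_n^{1/(d+1)}<\infty ,
\end{equation}
for instance an exponentially ergodic one. Then there is $K<\infty$ such that its stationary measure $\nu$ satisfies
\[
\log\int\e^{f-\int f\dd\nu}\dd\nu\le K\,|\La|\,\|\delta f\|_\infty^2\qquad\text{for all $\La\Subset\Zd$ and $f\in\caF_\La$.}
\]
\end{theorem}

\begin{proof}
Let $n\ge2$ and $\ell\ge1$. Consider a periodic array of cubes of $\ell^d$ sites, separated by corridors of width $2Rn$. The corridors have density at most $2dRn/\ell$. After a suitable translation of the array, they contain at most $2dRn|\La|/\ell$ sites of $\La$. Let $A_j$ be the intersections of $\La$ with the cubes. By the basic coupling, the variables $\si_{A_j,n}$ are independent given $\si_1$. From (I2), (I3) and \eqref{small} we get, for every $\eta$,
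\[
I_\eta(\si_1;\si_{\La,n})\le K\Big(\frac n\ell|\La|+\alpha_{n-1}\sum_j|A_j|^2\Big)\le K\Big(\frac n\ell+\ell^d\alpha_{n-1}\Big)|\La| .
\]
Choose $\ell=\lceil\alpha_{n-1}^{-1/(d+1)}\rceil$, or let $\ell\to\infty$ if $\alpha_{n-1}=0$. The bound becomes $Kn\,\alpha_{n-1}^{1/(d+1)}|\La|$.

For local $g$, put $v(g)=\sup_\eta\sum_x(\nabla_xg(\eta))^2$. Combining the last bound with \eqref{grad} and \eqref{bessel}, we find
\[
v(P^nf)\le Kn^{2d+1}\alpha_{n-1}^{1/(d+1)}\,|\La|\,\|\delta f\|_\infty^2,\qquad n\ge2 .
\]
For $n=0,1$, \eqref{grad} gives $v(P^nf)\le K\|\delta f\|_2^2$. By \eqref{poly}, therefore, $\sum_{n\ge0}v(P^nf)\le K|\La|\,\|\delta f\|_\infty^2$.

Every product measure $\rho$ on $\Omega_S$ satisfies $\log\int\e^{g-\int g\dd\rho}\dd\rho\le v(g)/2$ for local $g$; see \cite[Theorem 6.7 and its proof]{blm}. Applying this to $P(\eta,\cdot)$ and iterating, we obtain
\[
P^n(\e^f)\le\exp\Big(P^nf+\frac12\sum_{k<n}v(P^kf)\Big).
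\]
Since $\alpha_n\to0$, the theorem follows by letting $n\to\infty$.
\end{proof}

\subsection{Three examples}\label{examples}

The first two examples compare Theorem \ref{main} with the condition $\kappa<1$. The third shows the role of positive rates in item 3 of that theorem.

\subsubsection*{Example 1: Noisy parity rules}

Let $A\Subset\Zd$ with $|A|\ge2$, let $0<\theta<1$, and take $p_0(\eta)=\frac12(1+\theta\prod_{y\in A}\eta_y)$. Here $\kappa=|A|^2\theta^2$, so \cite{cru} covers $\theta<1/|A|$.

The operator $P$ maps each non-empty product of spins to a multiple of another non-empty product of spins, because Laurent polynomials over the field with two elements have no zero divisors. Hence the uniform product measure is stationary. By Corollary \ref{classes}, the transfer of GCB holds for every $\theta<1$, in every dimension. In particular, the stationary space-time measure satisfies GCB for arbitrarily weak noise. These are examples of the kind asked for in \cite[Remark 4.1]{cru}.

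\subsubsection*{Example 2: The Stavskaya model}

Let $d=1$. If $\eta_x=\eta_{x+1}=+1$, the new spin at $x$ is $+1$; otherwise it is $-1$ with probability $p$. This PCA is attractive and $\kappa=4p^2$, so \cite{cru} covers $p<1/2$.

Here $\alpha_n$ is the probability that an open path of $n$ sites starts at the origin, in oriented site percolation with parameter $p$. Let $p_c<1$ be the critical value, numerically about $0.705$. Then $\alpha_n$ decays exponentially for $p<p_c$ \cite{ab,menshikov}, and does not tend to zero for $p>p_c$. By the proof of Corollary \ref{classes}, exponential ergodicity is equivalent to $|C_n|\alpha_n<1$ for some $n$. This is an open condition on $p$, so it fails at $p_c$.

Therefore the transfer of GCB holds if and only if $p<p_c$. The all-plus space-time measure is stationary and satisfies GCB for every $p$. So the transfer is a strictly stronger property than GCB for one stationary space-time measure.

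\subsubsection*{Example 3: Eventual contraction without positive rates}

We use spins with four values $(a_x,b_x)\in\{-1,+1\}^2$, $x\in\Z$. The definitions extend by letting $\delta_zf$ be the oscillation of $f$ in the spin at $z$. Consider the update
\[
a_{x,t+1}=a_{x,t}\,b_{x,t}\,b_{x+1,t},\qquad b_{x,t+1}\text{ an independent fair sign}.
\]
After two steps the configuration is uniformly distributed, whatever the initial one. Hence $\gamma_2=0$.

Start from the product measure in which $a_{0,0}$ is a fair sign and all other variables equal $+1$. For $r\ge1$, the function
\[
Z_r=\prod_{|x|\le r}a_{x,r}\prod_{t=0}^{r-1}b_{-r,t}\,b_{r+1,t}
\]
equals $a_{0,0}$ almost surely, by telescoping. It depends on $4r+1$ space-time sites, and these sets of sites are disjoint for different $r$. Put $F=\sum_{r=1}^nZ_r/r$ and $h_n=\sum_{r=1}^n1/r$. Then $\Var(F)=h_n^2$, whereas $\|\delta F\|_2^2\le20h_n$. So the space-time measure does not satisfy GCB. At least for four spin values, eventual contraction alone does not imply the transfer.

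\end{document}
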